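\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}

\title{Averaging on Riemannian manifolds without a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short intrinsic proof of the averaging theorem of Taringoo, Ne\v{s}i\'c, Tan and Dower. For a smooth $T$-periodic vector field $f$ on a compact Riemannian manifold, the solutions of $\dot x=\epsilon f(x,t)$ and of its average, started from the same point at time $t_0$, are shown to be at distance at most $\epsilon TAe^{\epsilon B(t-t_0)}$ for all $\epsilon>0$ and $t\ge t_0$, where $A=\sup\|f\|$ and $B=\sup\|\nabla f\|$. The proof consists of one identity for a variation field and the Gronwall inequality. It uses no near-identity transformation, chart or embedding. On manifolds that need not be compact, restarting this estimate gives closeness on the infinite time interval for small $\epsilon$, uniformly on compact subsets of the basin of an asymptotically stable equilibrium of the average. The error is $O(\epsilon)$ if the equilibrium is locally exponentially stable. An example shows that the uniformity cannot be extended to the whole basin.
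\end{abstract}

\section{Introduction}

Averaging replaces a slowly evolving system with periodic coefficients by a time-invariant one, and bounds the distance between their solutions. In $\R^n$ this distance is $O(\epsilon)$ on time intervals of length $O(1/\epsilon)$, and the bound holds for all time near an exponentially stable equilibrium of the averaged system, see \cite{Kha,SVM}. Many mechanical systems evolve on manifolds (see \cite{BL}), where two solutions cannot be subtracted. Taringoo, Ne\v{s}i\'c, Tan and Dower \cite{TNTD} carried the theory over to this setting. Their central result is the Averaging Theorem on compact Riemannian manifolds (\cite{TNTD}, Theorem 4), which is followed by four infinite horizon versions (\cite{TNTD}, Theorems 5--8).

We know of three routes to the Averaging Theorem. Each combines a Gronwall estimate with further steps. The first builds a near-identity diffeomorphism from the flow of an auxiliary vector field, transforms the equation, and bounds a Taylor remainder. It is followed in \cite{TNTD} and, for general free circle actions, in \cite{AD}. The second embeds the manifold in $\R^N$ and quotes a Euclidean averaging theorem, as in \cite{KK}, Appendix B. Written out in full, it comprises the embedding, a Euclidean proof (short ones are in \cite{Art} and \cite{SVM}, Section 2.8), and a comparison of chordal and Riemannian distances. The third treats the period map as a one-step integrator for the averaged system. It needs a uniform $O(\epsilon^2)$ bound on the local error, a summation of propagated errors (see \cite{CEOR}, Theorem 2), and a bound for the last incomplete period.

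In this paper the Gronwall step alone is made to give the theorem. We join the two solutions by the solutions of the linearly interpolated vector fields, and we subtract from the variation field of this family the time integral of the difference of the two fields. The subtraction takes place in a single tangent space. It cancels the $O(\epsilon)$ forcing exactly and leaves a Lie bracket of size $O(\epsilon^2)$. The resulting bound is explicit, holds for every $\epsilon>0$, and involves neither curvature nor injectivity radius.

The ingredients have known sources. Estimating distances through the variation field of a family of trajectories is the method of Kunzinger, Schichl, Steinbauer and Vickers \cite{KSSV}. Linear interpolation of vector fields appears in \cite{TNTD}, Theorem 3, and in \cite{AD}, in both cases applied after the change of variables. The subtraction is a linearized form of the Krylov--Bogoliubov substitution, and is the same manipulation as Goh's transformation in singular optimal control \cite{Goh}. The contribution here is to combine these so that the change of variables disappears. For the infinite horizon we adapt the restarting argument of Eckhaus and Sanchez-Palencia (see \cite{SVM}, Chapter 5), which replaces the converse Lyapunov theorems used in \cite{TNTD}. No result of \cite{TNTD} and no Euclidean averaging theorem is used.

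The paper is arranged as follows. Section 2 lists the notation and the textbook facts that we need. Section 3 proves the Averaging Theorem and evaluates the bound in an example. Section 4 treats the infinite horizon, and Section 5 specializes it to almost globally stable averages on compact manifolds.

\section{Preliminaries}

Throughout, $M$ is a connected Riemannian manifold without boundary, of finite positive dimension, and all vector fields are smooth jointly in their arguments. Table \ref{tab} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\hline\hline
Symbol & Description\\
\hline
$\|\cdot\|$ & Riemannian norm, or the induced operator norm\\
$d(p,q)$ & infimum of the lengths of piecewise smooth curves from $p$ to $q$\\
$\nabla$ & Levi-Civita connection\\
$\nabla X$ & the linear map $v\mapsto\nabla_vX$, with time held fixed\\
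$D_t$, $D_\tau$ & covariant derivatives along curves parametrized by $t$, $\tau$\\
$\Phi_X(t,t_0,x_0)$ & solution of $\dot x=X(x,t)$ with $x(t_0)=x_0$\\
$T_p\varphi$ & differential of a map $\varphi$ at $p$\\
\hline
\end{tabular}
\end{table}

\begin{definition}
A time-varying vector field is \emph{compactly supported} if it vanishes, at all times, outside a fixed compact subset of $M$.
\end{definition}

On a compact manifold every vector field is compactly supported. The solutions of a compactly supported field exist for all time. Solutions depend smoothly on initial data and on parameters, see \cite{LeeS}.

We use three standard properties of $\nabla$ (see \cite{LeeR}, Chapters 4--6). First, it is torsion free. Thus, for vector fields $X,Y$ and a smooth family of curves $\Gamma(\tau,t)$,
\begin{equation}\label{sym}
\nabla_XY-\nabla_YX=[X,Y],\qquad D_t\partial_\tau\Gamma=D_\tau\partial_t\Gamma .
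\end{equation}
Second, a time-varying vector field $Z$ obeys the chain rule along a curve $\gamma$,
\begin{equation}\label{chain}
D_t\big(Z(\gamma(t),t)\big)=\partial_tZ+\nabla_{\dot\gamma}Z .
\end{equation}
Third, a vector field $W$ along a curve satisfies
\begin{equation}\label{ftc}
\|W(t)\|\le\|W(t_0)\|+\int_{t_0}^t\|D_sW(s)\|\,ds,\qquad t\ge t_0,
\end{equation}
by the fundamental theorem of calculus in a parallel orthonormal frame.

\section{Averaging on finite time horizons}

We first compare the solutions of two arbitrary systems in terms of the time integral of the difference of their vector fields. Averaging is the special case in which periodicity keeps this integral small.

\subsection{Closeness of solutions}

\begin{theorem}[Closeness of Solutions]\label{close}
Let $f_0,f_1$ be compactly supported time-varying vector fields on $M$, let $t_0\in\R$, and define
\[
F(x,t)\doteq\int_{t_0}^t\big(f_1(x,s)-f_0(x,s)\big)\,ds\in T_xM .
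\]
Suppose that $\|F\|\le a$, $\|[F,f_i]\|\le b$ and $\|\nabla f_i\|\le c$ on $M\times[t_0,\infty)$ for $i=0,1$. Then, for all $x_0\in M$ and $t\ge t_0$,
\begin{equation}\label{closebound}
d\big(\Phi_{f_1}(t,t_0,x_0),\Phi_{f_0}(t,t_0,x_0)\big)\le a+b\int_0^{t-t_0}e^{cs}\,ds .
\end{equation}
\end{theorem}

\begin{proof}
For $\tau\in[0,1]$ define
\[
X_\tau\doteq(1-\tau)f_0+\tau f_1,\qquad
\Gamma(\tau,t)\doteq\Phi_{X_\tau}(t,t_0,x_0),\qquad
W\doteq\partial_\tau\Gamma-F(\Gamma,t).
\]
Since $\partial_t\Gamma=X_\tau(\Gamma,t)$, equations \eqref{sym} and \eqref{chain} give
\[
D_t\partial_\tau\Gamma=D_\tau\partial_t\Gamma=(f_1-f_0)+\nabla_{\partial_\tau\Gamma}X_\tau,
\qquad
D_t\big(F(\Gamma,t)\big)=(f_1-f_0)+\nabla_{X_\tau}F,
\]
with all fields evaluated at $(\Gamma(\tau,t),t)$. Subtracting, and writing $\partial_\tau\Gamma=W+F$, we obtain
\begin{equation}\label{key}
D_tW=\nabla_WX_\tau+[F,X_\tau].
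\end{equation}
As $X_\tau$ is a convex combination of $f_0$ and $f_1$, it follows that $\|D_tW\|\le c\|W\|+b$. Also $W=0$ at $t=t_0$. Hence \eqref{ftc} and the Gronwall inequality yield
\[
\|W(\tau,t)\|\le b\int_0^{t-t_0}e^{cs}\,ds .
\]
The curve $\Gamma(\cdot,t):[0,1]\to M$ joins the two solutions, and its speed is $\|W+F\|\le\|W\|+a$. This proves \eqref{closebound}.
\end{proof}

\subsection{Averaging of periodic systems}

Let $f$ be $T$-periodic, that is, $f(x,t+T)=f(x,t)$. The nominal and averaged systems are
\begin{equation}\label{sys}
\dot x=\epsilon f(x,t),\qquad \dot y=\epsilon\hat f(y),\qquad\text{where}\quad
\hat f(x)\doteq\frac1T\int_0^Tf(x,s)\,ds .
\end{equation}
The distance between their solutions is denoted by
\[
E_\epsilon(t,t_0,x_0)\doteq d\big(\Phi_{\epsilon f}(t,t_0,x_0),\Phi_{\epsilon\hat f}(t,t_0,x_0)\big).
\]

\begin{theorem}[Averaging Theorem]\label{avg}
Let $f$ be a $T$-periodic vector field on $M$. Suppose that $M$ is compact or, more generally, that $f$ is compactly supported. Put $A\doteq\sup\|f\|$ and $B\doteq\sup\|\nabla f\|$. Then, for all $\epsilon>0$, $x_0\in M$ and $t\ge t_0$,
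\begin{equation}\label{main}
E_\epsilon(t,t_0,x_0)\le\epsilon TA\Big(e^{\epsilon B(t-t_0)}-\frac12\Big).
\end{equation}
In particular, for every $S>0$ we have $E_\epsilon\le TAe^{BS}\epsilon$ whenever $0\le t-t_0\le S/\epsilon$.
\end{theorem}

\begin{proof}
The constants $A,B$ are finite by compactness and periodicity. Take $f_0=\epsilon\hat f$ and $f_1=\epsilon f$ in Theorem \ref{close}, so that $\|f_i\|\le\epsilon A$ and $\|\nabla f_i\|\le\epsilon B$. Whole periods contribute nothing to $F$. Hence, if $u\in[0,T)$ is the remainder of $t-t_0$ modulo $T$,
\[
F(x,t)=\epsilon\Big(1-\frac uT\Big)\int_{t_0}^{t_0+u}f(x,s)\,ds-\epsilon\,\frac uT\int_{t_0+u}^{t_0+T}f(x,s)\,ds .
\]
Since $2u(1-u/T)\le T/2$, we get $\|F\|\le\epsilon TA/2$ and $\|\nabla F\|\le\epsilon TB/2$. By \eqref{sym}, $\|[F,f_i]\|\le\epsilon^2TAB$. With $a=\epsilon TA/2$, $b=\epsilon^2TAB$ and $c=\epsilon B$, inequality \eqref{closebound} is \eqref{main}.
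\end{proof}

The last assertion of Theorem \ref{avg} is \cite{TNTD}, Theorem 4, with a constant that is explicit and independent of $x_0$ and $t_0$.

\subsection{An example on $SO(3)$}

The example in \cite{TNTD}, Section 3.3, is the $2\pi$-periodic left invariant system
\[
\dot x=\epsilon\,xU(t),\qquad
U(t)=\begin{pmatrix}0&\sin^2t&1\\-\sin^2t&0&\cos t\\-1&-\cos t&0\end{pmatrix}.
\]
Give $SO(3)$ the bi-invariant metric with $\|V\|^2=\frac12\operatorname{tr}(V^{\top}V)$. Left invariant fields satisfy $\nabla_VU=\frac12[V,U]$ and $\|[V,U]\|\le\|V\|\|U\|$. Since $\|U(t)\|^2=\sin^4t+\cos^2t+1\le2$, we have $A\le\sqrt2$ and $B\le1/\sqrt2$. Theorem \ref{avg} gives
\[
E_\epsilon(t,t_0,x_0)\le2\sqrt2\,\pi\epsilon\Big(e^{\epsilon(t-t_0)/\sqrt2}-\frac12\Big).
\]

\section{Averaging on the infinite time horizon}

In this section $M$ need not be compact or complete, and $f$ is any $T$-periodic vector field. We write $\varphi_s$ for the maximal flow of $\hat f$, so that $\Phi_{\epsilon\hat f}(t,t_0,x_0)=\varphi_{\epsilon(t-t_0)}(x_0)$.

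\begin{definition}
Let $\bar x$ be an equilibrium of $\hat f$. Its \emph{basin} $\cB$ is the set of points $p$ for which $\varphi_s(p)$ exists for all $s\ge0$ and tends to $\bar x$. The equilibrium is

(i) \emph{locally asymptotically stable} if every neighborhood $U$ of $\bar x$ admits an open set $V$ with $\bar x\in V\subset\cB$ and $\varphi_s(V)\subset U$ for all $s\ge0$;

(ii) \emph{locally exponentially stable} if, in addition, there are $k,\lambda>0$ such that, for all $p$ near $\bar x$,
\begin{equation}\label{exp}
d(\varphi_s(p),\bar x)\le ke^{-\lambda s}d(p,\bar x),\qquad s\ge0 .
\end{equation}
\end{definition}

The next lemma records standard properties of the averaged flow. For $K\subset\cB$ put $K^+\doteq\{\bar x\}\cup\bigcup_{s\ge0}\varphi_s(K)$.

\begin{lemma}\label{basin}
Let $\bar x$ be locally asymptotically stable and let $K\subset\cB$ be compact and nonempty.

(i) The basin $\cB$ is open, $\varphi_s\to\bar x$ uniformly on $K$, and $K^+$ is a compact subset of $\cB$.

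(ii) If $\bar x$ is locally exponentially stable, there is $S>0$ with $\|T_p\varphi_S\|\le\frac12$ for all $p\in K$.
\end{lemma}

\begin{proof}
(i) Take $U$ and $V$ as in the definition. The sets $\varphi_s^{-1}(V)$, $s\ge0$, are open and their union is $\cB$. Finitely many of them cover $K$, so $\varphi_s(K)\subset U$ for all large $s$. Thus $(s,p)\mapsto\varphi_s(p)$ extends continuously, with value $\bar x$ at $s=\infty$, to the compact space $[0,\infty]\times K$. Its image is $K^+$.

(ii) Letting $p\to\bar x$ along geodesics in \eqref{exp} gives $\|T_{\bar x}\varphi_s\|\le ke^{-\lambda s}$. Fix $\sigma>0$ with $ke^{-\lambda\sigma}<\frac12$. Then $\|T_q\varphi_\sigma\|\le\frac12$ for all $q$ in a neighborhood $U$ of $\bar x$. By (i) there is $s_0$ with $\varphi_s(K)\subset U$ for $s\ge s_0$. The chain rule gives
\[
\|T_p\varphi_{s_0+m\sigma}\|\le2^{-m}\max_{q\in K}\|T_q\varphi_{s_0}\|,\qquad p\in K,\quad m=1,2,\dots,
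\]
and we take $S=s_0+m\sigma$ with $m$ large.
\end{proof}

\begin{theorem}\label{inf}
Let $f$ be a $T$-periodic vector field on $M$, let $\bar x$ be a locally asymptotically stable equilibrium of $\hat f$, and let $K\subset\cB$ be compact.

(i) For every $\delta>0$ there is $\hat\epsilon>0$ such that
\[
E_\epsilon(t,t_0,x_0)\le\delta,\qquad\epsilon\in(0,\hat\epsilon],\quad x_0\in K,\quad t\ge t_0 .
\]

(ii) If $\bar x$ is locally exponentially stable, there are $C_K,\hat\epsilon>0$ such that
\[
E_\epsilon(t,t_0,x_0)\le C_K\epsilon,\qquad\epsilon\in(0,\hat\epsilon],\quad x_0\in K,\quad t\ge t_0 .
\]
In both cases the nominal solutions concerned exist for all $t\ge t_0$, and the constants do not depend on $t_0$.
\end{theorem}

\begin{proof}
We may assume $K\ne\emptyset$. By Lemma \ref{basin}(i) and local compactness of $M$, there is $r>0$ such that $N\doteq\{p:d(p,K^+)\le r\}$ is a compact subset of $\cB$. Let $\chi$ be a smooth compactly supported function equal to $1$ on the compact set $N^+$. The average of $\chi f$ is $\chi\hat f$, whose forward trajectories from $N$ are those of $\hat f$. For $x_0\in K$ put
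\[
x(t)\doteq\Phi_{\epsilon\chi f}(t,t_0,x_0),\qquad
y(t)\doteq\varphi_{\epsilon(t-t_0)}(x_0)\in K^+,\qquad
\rho(t)\doteq d(x(t),y(t)).
\]
Note that $\rho(t)\le r$ implies $x(t)\in N$.

Fix $S>0$, to be chosen below, and let $C>0$ be an upper bound for the constant $TAe^{BS}$ of Theorem \ref{avg} for $\chi f$. That theorem gives
\begin{equation}\label{start}
\rho(t)\le C\epsilon,\qquad t_0\le t\le t_0+S/\epsilon .
\end{equation}
Applying it again from the initial time $t$ and state $x(t)$, and using the triangle inequality, we get
\begin{equation}\label{step}
\rho(t+S/\epsilon)\le C\epsilon+d\big(\varphi_S(x(t)),\varphi_S(y(t))\big)\qquad\text{whenever }\rho(t)\le r .
\end{equation}

(i) We may assume $\delta\le r$. By Lemma \ref{basin}(i), choose $S$ so that $\varphi_S(N)$ has diameter at most $\delta/2$. Then choose $\hat\epsilon$ with $2C\hat\epsilon\le\delta$. By \eqref{step}, $\rho(t)\le\delta$ implies $\rho(t+S/\epsilon)\le\delta$. Induction from \eqref{start} gives $\rho\le\delta$ on $[t_0,\infty)$.

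(ii) Choose $S$ by Lemma \ref{basin}(ii) applied to $N$, and then $\hat\epsilon$ with $2C\hat\epsilon<r$. Suppose that $\rho(t)\le2C\epsilon$. Every curve from $y(t)$ to $x(t)$ of length less than $r$ lies in $N$, so its image under $\varphi_S$ has at most half its length. Taking the infimum over these curves bounds the last term of \eqref{step} by $\rho(t)/2$. Hence $\rho(t+S/\epsilon)\le2C\epsilon$. Induction from \eqref{start} gives $\rho\le2C\epsilon$ on $[t_0,\infty)$.

In both cases $x(t)$ stays in $N$, where $\chi=1$. It is therefore the solution of the nominal system, and $\rho=E_\epsilon$.
\end{proof}

Taking $K$ to be a compact neighborhood of $\bar x$ in $\cB$ gives Theorems 5 and 6 of \cite{TNTD}. Their hypotheses that the vector fields be complete and that a Lyapunov function be given are not needed, and the neighborhood in (i) does not depend on $\delta$.

\section{Almost globally stable averages on compact manifolds}

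We now consider equilibria that attract a dense set of initial states.

\begin{definition}\label{ag}
An equilibrium of $\hat f$ is \emph{almost globally asymptotically (exponentially) stable} if it is locally asymptotically (exponentially) stable and its basin is dense in $M$.
\end{definition}

\begin{theorem}\label{glob}
Let $M$ be compact, let $f$ be $T$-periodic, and let $\bar x$ be almost globally asymptotically stable for $\hat f$. Then, for $x_0$ in the open dense set $\cB$,
\[
\sup_{t_0\in\R,\ t\ge t_0}E_\epsilon(t,t_0,x_0)\to0\qquad\text{as }\epsilon\to0,
\]
uniformly on compact subsets of $\cB$. If $\bar x$ is almost globally exponentially stable, then for each compact $K\subset\cB$ there is $C'_K$ such that this supremum is at most $C'_K\epsilon$ for all $x_0\in K$ and all $\epsilon>0$.
\end{theorem}

\begin{proof}
The first assertion is Theorem \ref{inf}(i). For the second, take $C_K$ and $\hat\epsilon$ from Theorem \ref{inf}(ii) and put $C'_K\doteq\max\{C_K,\operatorname{diam}(M)/\hat\epsilon\}$.
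\end{proof}

\begin{remark}
Theorem \ref{glob} gives Theorem 7 of \cite{TNTD} on the dense set $\cB$, with the constant in $O(\epsilon)$ locally uniform in $x_0$. It gives Theorem 8 of \cite{TNTD} for any set of initial states whose closure lies in $\cB$.

The definition of almost global exponential stability in \cite{TNTD} asks for \eqref{exp} on a dense open set. With a single pair $k,\lambda$, that inequality would extend to $M$ by continuity, and so would imply Definition \ref{ag}. It would also force the diameter of $\varphi_s(M)=M$ to tend to zero, which is impossible. This is why Definition \ref{ag} requires \eqref{exp} only near $\bar x$.
\end{remark}

\subsection{An example on the circle}

Neither conclusion of Theorem \ref{glob} can in general be made uniform on a dense set. On $M=\R/2\pi\mathbb{Z}$ consider
\[
\dot\theta=\epsilon(-\sin\theta+\sin t),\qquad t_0=0,\qquad 0<\epsilon\le\tfrac12 .
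\]
The averaged system is $\dot\theta=-\epsilon\sin\theta$. Its equilibrium $0$ is locally exponentially stable with basin $M\setminus\{\pi\}$, and its solution from $\pi$ is constant.

Lift the nominal solution from $\pi$ to $\R$ and put $w\doteq\theta-\pi-\epsilon(1-\cos t)$. Then
\[
\dot w=\epsilon\sin\big(w+\epsilon(1-\cos t)\big),\qquad w(0)=0 .
\]
The zero function is a subsolution but not a solution. Hence $w\ge0$ for $t\ge0$, and $w$ takes some value $w_1\in(0,\pi/2)$. From then on
\[
\dot w\ge\epsilon\min\{\sin w_1,\ \sin(\pi/2+1)\}>0
\]
until $w$ reaches $\pi/2$. At that instant $\theta-\pi\in[\pi/2,\pi/2+1]$, so $E_\epsilon\ge\pi/2$. By continuous dependence, $E_\epsilon>1$ at the same instant for all initial states in an open interval around $\pi$. Every dense set meets this interval. Thus, for every $\epsilon\in(0,\frac12]$, the supremum of $E_\epsilon$ over all times and over any dense set of initial states exceeds $1$.

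\begin{thebibliography}{99}

\bibitem{Art} Z. Artstein. Averaging of time-varying differential equations revisited. \emph{J. Differential Equations}, 243:146--167, 2007.

\bibitem{AD} M. Avenda\~no Camacho and G. D\'avila Rasc\'on. A geometric proof of the periodic averaging theorem on Riemannian manifolds. arXiv:1512.05041, 2015.

\bibitem{BL} F. Bullo and A. D. Lewis. \emph{Geometric Control of Mechanical Systems}. Springer, 2005.

\bibitem{CEOR} E. Celledoni, S. Eidnes, B. Owren and T. Ringholm. Energy preserving methods on Riemannian manifolds. arXiv:1805.07578, 2018.

\bibitem{Goh} B. S. Goh. The second variation for the singular Bolza problem. \emph{SIAM J. Control}, 4:309--325, 1966.

\bibitem{Kha} H. K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{KK} A. I. Komech and E. A. Kopylova. On single-frequency asymptotics for the Maxwell--Bloch equations: pure states. arXiv:2603.17888, 2026.

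\bibitem{KSSV} M. Kunzinger, H. Schichl, R. Steinbauer and J. A. Vickers. Global Gronwall estimates for integral curves on Riemannian manifolds. arXiv:math/0412045, 2004.

\bibitem{LeeR} J. M. Lee. \emph{Riemannian Manifolds: An Introduction to Curvature}. Springer, 1997.

\bibitem{LeeS} J. M. Lee. \emph{Introduction to Smooth Manifolds}. Springer, second edition, 2013.

\bibitem{SVM} J. A. Sanders, F. Verhulst and J. Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}. Springer, second edition, 2007.

\bibitem{TNTD} F. Taringoo, D. Ne\v{s}i\'c, Y. Tan and P. M. Dower. Averaging for nonlinear systems evolving on Riemannian manifolds. arXiv:1311.2357, 2013.

\end{thebibliography}

\end{document}
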